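# Finite Length in Objective Space of Almost Every Bounded Homotopy Path for Smooth Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convergence theorems for the combined homotopy method in multiobjective optimization provide a limit set of KKT points. We ask whether the method determines a single objective vector. Consider $C^k$ data on $R^n$, $k\ge3$, with a possibly unbounded and nonconvex feasible set. If $k\ge n$, then for almost every weight the objective vector converges along every bounded regular path. If $k>n$ and the active constraint gradients are nonnegatively independent, then for almost every starting point a bounded path has finite length in objective space. Its part with homotopy parameter at most $\delta$ has objective length $O(\delta^{(k-n)/(k-1)}\log^3(1/\delta))$. For $n\ge3$, examples valid on open sets of starting points show that the threshold $n$ and the exponent are optimal, and that the path itself can fail to converge for $C^\infty$ data.

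**Keywords:** Multiobjective Optimization Problem; Combined Homotopy Method; Finite Length; Morse–Sard Theorem; Convergence Rate

## 1. Introduction

A decision with several criteria is judged by its vector of objective values. A method for making such decisions should therefore settle on one such vector, even if many decisions attain it. We study this requirement for the problem

$$(MOP)\qquad \min f(x)\quad s.t.\quad g(x)\le0,\quad x\in R^n,$$

where $f:R^n\to R^p$ and $g:R^n\to R^m$.

In 1978, Chow, Mallet-Paret and Yorke [1] introduced homotopies that work for almost every starting point. Lin, Li and Yu [2] developed a combined homotopy interior point method for nonlinear programming. It was extended to multiobjective problems by Lin, Zhu and Sheng [3] in 2003 and by Song and Yao [4] in 2008. In 2012, Xing and Wu [5] considered unbounded feasible sets and introduced weak solutions at infinity as the obstruction to a bounded path. Their conclusion is that the path has a nonempty limit set of KKT points. The 2026 theorem of Ogunleye, Yao, Zhang and Bui [6] has the same form. These results leave the following question open.

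*Can a bounded homotopy path keep moving between different trade-offs? If not, how far does its objective vector travel?*

Smoothness does not by itself make optimization paths well behaved. Central paths can fail to converge, and Tikhonov paths can have infinite length, even for convex problems [7,8]. Without constraints, Morse's theorem [9] shows that for $C^n$ data the weighted sum of the objectives is constant on the limit set. It does not control the individual objectives, the length or the rate. Sard-type theorems for Pareto values are given in [10], and generic finiteness results for semialgebraic problems in [11].

The closest result on trade-offs is due to Klemenc and Scagliotti [12]: for almost every weight, minimizing the weighted sum globally determines at most one objective vector. The limit points of a nonconvex homotopy need not be minimizers, so this result does not apply to them.

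We answer the question for almost every starting point, with no convexity, second-order condition or Łojasiewicz inequality, and we determine how much smoothness is needed. We use Yomdin's method of replacing the data by Taylor polynomials on small cubes [13]. It is combined here with a differential identity that recovers each objective from the weighted sum after integration over the weights. The counterexamples start from critical arcs of the kind found by Whitney [14] and Norton [15]. The additional step is to make the paths from a whole open set of starting points follow such arcs.

Section 2 describes the homotopy and collects the tools. Section 3 states and proves the results.

We write $\Omega=\{g\le0\}$, $\Omega^0=\{g<0\}$, $I(x)=\{i:g_i(x)=0\}$ and $\Delta=\{\lambda\in R^p_{++}:\sum\lambda_i=1\}$. The set $\Delta$ carries $(p-1)$-dimensional measure. For noninteger $k$, the class $C^k$ requires the derivatives of order $\lfloor k\rfloor$ to be locally Hölder with exponent $k-\lfloor k\rfloor$. Positive constants $c,C$ may change from line to line.

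## 2. Preliminaries

We call $x\in\Omega$ a *KKT point with weight* $\lambda\in\Delta$ if, for some $u\in R^m_+$,

$$\nabla f(x)^T\lambda+\nabla g(x)^Tu=0,\qquad Ug(x)=0,\qquad U=\operatorname{diag}(u).\tag{1}$$

Let $\mathrm{KKT}(\lambda)$ be the set of these points.

For $\omega=(x,\lambda,u)$ and $\omega^0=(x^0,\lambda^0,u^0)\in\Omega^0\times\Delta\times R^m_{++}$, the homotopy of [5] is

$$H(\omega,\omega^0,\mu)=\begin{bmatrix}(1-\mu)(\nabla f(x)^T\lambda+\nabla g(x)^Tu)+\mu(x-x^0)\\ Ug(x)-\mu U^0g(x^0)\\ (1-\mu)(1-\sum_i\lambda_i)e-\mu(\lambda-\lambda^0)\end{bmatrix}=0,\tag{2}$$

where $e=(1,\dots,1)^T$. As in [6], the initial weight is normalized. For $\mu\in(0,1]$, adding the last $p$ equations gives $\sum\lambda_i=1$, and hence $\lambda=\lambda^0$.

Put $\varepsilon=\mu/(1-\mu)$. On $Z=\Omega^0\times\Delta\times R^m_{++}\times(0,1)$ define $\pi=(a,\lambda,w)$ by

$$a=x+\varepsilon^{-1}\big(\nabla f(x)^T\lambda+\nabla g(x)^Tu\big),\qquad w=-Ug(x)/\mu.\tag{3}$$

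The zeros of (2) in $Z$ form the fibre of $\pi$ over $(x^0,\lambda^0,-U^0g(x^0))$. This point depends diffeomorphically on $\omega^0$.

**Definition 2.1** The *path* $\Gamma_{\omega^0}$ is the connected component containing $(\omega^0,1)$ of the zero set of (2) in $\Omega\times R_+^{p+m}\times(0,1]$. It is *regular* if $\partial H/\partial(\omega,\mu)$ has full rank along it.

The following lemma is standard.

**Lemma 2.1** Let $f,g\in C^3$. For almost every $\omega^0$ the path is regular. A regular path is an embedded half-line $(\omega(s),\mu(s))$, $s\ge0$. If it is bounded, then $\mu(s)\to0$ and all limit points of $x(s)$ lie in $\mathrm{KKT}(\lambda^0)$. If the $g_i$ are convex, the path is bounded whenever its $x$-component is.

**Proof:** The only zero with $\mu=1$ is $(\omega^0,1)$, and $\partial H/\partial\omega$ is invertible there. All other zeros lie in $Z$. Sard's theorem for the $C^2$ map $\pi$ gives the first assertion.

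A regular path is a connected one-dimensional manifold with exactly one boundary point, so it is a half-line. If it is bounded, its part with $\mu\ge\delta$ is compact for each $\delta>0$. Hence $\mu(s)\to0$, and (1) follows by passing to the limit.

For convex $g_i$, multiply the first equation of (2) by $x-x^0$ and use $\nabla g_i(x)\cdot(x-x^0)\ge g_i(x)-g_i(x^0)$. For $\mu<1$ this gives

$$\sum_i u_i|g_i(x^0)|\le\sum_iu_i^0|g_i(x^0)|-(x-x^0)\cdot\nabla f(x)^T\lambda^0.$$

Thus $u$ is bounded when $x$ is. □

The *complexity* of a semialgebraic set is a bound for the ambient dimension and for the number and degrees of its defining polynomials. We use the following facts from [16].

- The number of connected components of a semialgebraic set is bounded in terms of its complexity.
- The image of a semialgebraic map is semialgebraic, and the map has a semialgebraic section over its image. Both have complexity bounded in terms of that of the map.
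- A semialgebraic map on $S\subset R^N$ is $C^2$ on an open subset of $R^N$ that is contained in $S$ and has full measure in it.

For the area and coarea formulas we refer to [17].

**Lemma 2.2** Let $\Phi$ be a semialgebraic map from a subset of $R^N$ to $R^N$. Suppose that $\Phi$ is $C^1$ near a Borel set $E$, and that $|\Phi|\le M$ on $E$. Then

$$\int_E|d\Phi_1\wedge\dots\wedge d\Phi_N|\le CM^N,$$

where $C$ depends only on the complexity of $\Phi$.

**Proof:** A point with nonzero Jacobian is isolated in its fibre. Each fibre therefore contains boundedly many such points, and the area formula applies. □

Let $\Lambda=d\lambda_1\wedge\dots\wedge d\lambda_{p-1}$, with $\Lambda=1$ if $p=1$. Let $\Lambda_i$ be the same product without $d\lambda_i$.

**Lemma 2.3** Let $\lambda,F$ be $C^2$ maps from a manifold to $R^p$ with $\sum\lambda_i=1$, and put $\alpha=\sum\lambda_i\,dF_i$. For $1\le j\le p$,

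$$dF_j\wedge\Lambda=\alpha\wedge\Lambda+\sum_{i<p}\pm(\delta_{ij}-\lambda_i)\,d\alpha\wedge\Lambda_i,\tag{4}$$

with signs depending only on $i$.

**Proof:** Put $D_i=F_i-F_p$. Then $\alpha=dF_p+\sum_{i<p}\lambda_i\,dD_i$, so $dF_j=\alpha+\sum_{i<p}(\delta_{ij}-\lambda_i)\,dD_i$. Also $d\alpha=\sum_{i<p}d\lambda_i\wedge dD_i$, which gives $d\alpha\wedge\Lambda_i=\pm dD_i\wedge\Lambda$. □

The counterexamples use four classical results.

**Lemma 2.4** Let $n\ge3$ and $n-1<d<n$.

1. [18, Proposition 4.4] There is $\gamma:[0,1]\to R^n$ with $c|s-t|\le|\gamma(s)-\gamma(t)|^d\le C|s-t|$.
2. [19, Chapter VI] A bounded function $S$ on a closed set $F$ with $|S(x)-S(x')|\le C|x-x'|^d$ has an extension to $R^n$ of finite $C^d$ norm whose derivatives of orders $1,\dots,n-1$ vanish on $F$.
3. [19, Chapter VI] The complement of a nonempty compact set $K$ is a locally finite union of closed dyadic *Whitney cubes* with disjoint interiors. Their sides are comparable to their distances from $K$, and the sides of touching cubes differ by a factor of at most $4$.
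4. [20, Chapter IV] Removing an arc from a connected open subset of $R^n$ leaves a connected set.

## 3. Main Results

For a bounded regular path, put

$$\ell(\delta)=\int_{\{s:\,\mu(s)\le\delta\}}\Big|\frac{d}{ds}f(x(s))\Big|\,ds,\qquad \bar\mu(s)=\sup_{t\ge s}\mu(t).$$

We use $\bar\mu$ because $\mu$ need not be monotone along the path.

**Theorem 3.1** Suppose that $\Omega^0\ne\emptyset$ and $f,g\in C^k$, where $k\ge3$ is real.

(i) Let $k\ge n$. There is a null subset of $\Delta$, depending only on $f$ and $g$, such that $f(x(s))$ converges along every bounded regular path whose weight $\lambda^0$ lies outside it. The limit $f^*$ is the objective vector of a KKT point.

(ii) Let $k>n$ and $\theta=(k-n)/(k-1)$. Assume the independence condition of [5]:

> (B) If $x\in\Omega$, $u_i\ge0$ and $\sum_{i\in I(x)}u_i\nabla g_i(x)=0$, then $u_i=0$ for all $i\in I(x)$.

For almost every $\omega^0$, if $\Gamma_{\omega^0}$ is bounded, then the curve $f(x(s))$ has finite length, and

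$$\ell(\delta)=O\Big(\delta^\theta\log^3\frac1\delta\Big),\qquad |f(x(s))-f^*|=O\Big(\bar\mu(s)^\theta\log^3\frac1{\bar\mu(s)}\Big)$$

as $\delta\to0$ and $s\to\infty$. The constants may depend on $\omega^0$.

If the $g_i$ are convex and $\Omega^0\neq\emptyset$, as in [5], then (B) is automatic. By Lemma 2.1, only the $x$-component then needs to be bounded.

**Theorem 3.2 (Sharpness)** Let $n\ge3$, $p\ge1$, $m=1$ and $g\equiv-1$. In each case below there are a function $\varphi$, equal to $|x|^2$ outside a ball, and a nonempty open set $O\subset R^n$ with the following property. For $f=(\varphi,\dots,\varphi)$ and every $\omega^0\in O\times\Delta\times R_{++}$, the path is bounded and regular, and the stated behaviour occurs.

(i) Given $2\le k<n$: $\varphi\in C^k$, and $f(x(s))$ has no limit.

(ii) Given $k>n$ and $\theta'>(k-n)/(k-1)$: $\varphi\in C^k$, $f(x(s))$ has a limit $f^*$, and

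$$\limsup_{s\to\infty}\ |f(x(s))-f^*|\,/\,\bar\mu(s)^{\theta'}=\infty.$$

(iii) $\varphi\in C^\infty$, and $x(s)$ has no limit.

Theorem 3.1 rests on two lemmas. The first is a Morse–Sard theorem for the individual objectives. It needs no constraint qualification.

**Lemma 3.1** If $f,g\in C^n$, then for almost every $\lambda\in\Delta$ all the sets $f_j(\mathrm{KKT}(\lambda))\subset R$ are null.

**Proof:** Fix $j$, an integer $b\geq1$ and an index set $I$, and let $g_I=(g_i)_{i\in I}$. Let $\Sigma$ be the compact set of $(x,\lambda,u)$ with $x\in[-b,b]^n$, $\lambda\in\overline\Delta$, $u\in[0,b]^I$ and

$$\nabla f(x)^T\lambda+\nabla g_I(x)^Tu=0,\qquad g_I(x)=0.$$

By Fubini's theorem and a countable union, it suffices to show that the image of $\Sigma$ under $(\lambda_1,\dots,\lambda_{p-1},f_j(x))$ is null in $R^p$.

Divide $[-b,b]^n$ into $O(r^{-n})$ cubes of side $r$. On one cube write $x=x_Q+ry$, with $y\in[0,1]^n$. Let $P(y)$ and $G(y)$ be the Taylor polynomials of degree $n$ of $f$ and $g_I$. Their errors in the $C^1$ norm with respect to $y$ are at most some $\eta>0$, where $\eta=o(r^n)$ uniformly over the cubes. Put

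$$\xi=(\nabla P^T\lambda+\nabla G^Tu)/\eta,\qquad\zeta=G/\eta.$$

The part of $\Sigma$ over this cube lies in the semialgebraic set

$$\Sigma_Q=\{(y,\lambda,u)\in[0,1]^n\times\overline\Delta\times[0,b]^I:\ |\xi|\le C,\ |\zeta|\le C\}.$$

Let $S\subset R^p$ be the image of $\Sigma_Q$ under $(\lambda_1,\dots,\lambda_{p-1},P_j)$. Choose a semialgebraic section $S\to\Sigma_Q$. Then $y,\lambda,u,\xi,\zeta$ become functions on $S$ whose sizes and complexities are bounded independently of $r$ and of the cube.

On the open set where the section is $C^2$, the form $\alpha=\lambda\cdot dP$ satisfies

$$\alpha=\eta(\xi\cdot dy-u\cdot d\zeta),\qquad d\alpha=\eta\Big(\sum_l d\xi_l\wedge dy_l-\sum_i du_i\wedge d\zeta_i\Big).$$

The volume form on $S$ is $\pm dP_j\wedge\Lambda$. Lemmas 2.3 and 2.2 therefore give $\operatorname{vol}S\le C\eta$.

Each line parallel to the last axis meets $S$ in boundedly many intervals or points. Thickening $S$ by $\eta$ in this direction thus adds at most $C\eta$ to its volume. The thickened sets cover the image of $\Sigma$. Its measure is at most $Cr^{-n}\eta$, which tends to zero with $r$. □

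The second lemma bounds the objective length averaged over starting points. Put $N=n+p-1+m$, so that $\dim Z=N+1$, and let

$$\Pi=\Lambda\wedge da_1\wedge\dots\wedge da_n\wedge dw_1\wedge\dots\wedge dw_m.$$

For fixed $b\ge1$ and $0<\tau\le1/2$, define

$$E_\tau=\{(x,\lambda,u,\mu)\in Z:\ |x|,|u|,|a|\le b,\ \ 1/b\le w_i\le b,\ \ \tau/2<\mu\le\tau\}.$$

**Lemma 3.2** Under the assumptions of Theorem 3.1(ii),

$$\int_{E_\tau}|df_j\wedge\Pi|\le C\tau^\theta\log(1/\tau),$$

with $C$ independent of $\tau$.

**Proof:** Put $r=\tau^{1/(k-1)}$ and cover the ball $|x|\le b$ by $O(r^{-n})$ grid cubes of side $r$. Fix one cube $Q$ with a vertex $x_Q$, and put $E=E_\tau\cap\{x\in Q\}$.

1) *Comparison with a rational map.* Let $P,G$ be the Taylor polynomials of $f,g$ at $x_Q$, of degree $\lfloor k\rfloor$. On $Q$,

$$|D^l(f-P)|+|D^l(g-G)|\le Cr^{k-l},\qquad l=0,1,2.\tag{5}$$

Define $\tilde a,\tilde w$ by (3) with $P,G$ in place of $f,g$, and consider the components of

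$$(x-x_Q)/r,\quad\lambda,\quad u,\quad\mu/\tau,\quad\tilde a,\quad\tilde w.\tag{6}$$

Regard $a-\tilde a$ and $w-\tilde w$ as functions of the first four entries of (6). By (5) and $r^{k-1}=\tau$, these differences and their first derivatives are bounded by $C$ on $E$. In particular, the functions (6) are rational functions of bounded degree that are bounded by $C$ on $E$.

Call a 1-form *controlled* if it is a combination of the differentials of the functions (6) with coefficients bounded by $C$ on $E$. The preceding bounds show that $da_l$ and $dw_i$ are controlled. By Lemma 2.2, a wedge product of $N+1$ controlled forms has absolute integral at most $C$ over $E$.

2) *The weighted differential.* Put $h_i=-\log(-g_i)$. From (3),

$$\alpha:=\lambda\cdot df=\sum_l\varepsilon(a_l-x_l)\,dx_l-\sum_i\mu w_i\,dh_i.$$

After division by $\tau$, the coefficients $\varepsilon(a_l-x_l)$ and $\mu w_i$ are bounded and have controlled differentials. Hence (4) expresses $df_j\wedge\Pi$ as a sum of boundedly many terms

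$$\tau\,dx_l\wedge\Theta\qquad\text{and}\qquad\tau\,dh_i\wedge\Theta,\tag{7}$$

where each $\Theta$ is a wedge product of $N$ controlled forms. Since $dx_l/r$ is controlled, $\int_E|dx_l\wedge\Theta|\le Cr$.

3) *The barrier terms.* Put $g_{\max}=\max_ig_i$ and $t_Q=\min_Q|g_{\max}|$. On $E$ we have $|g_i|\ge t_Q$. Therefore, if $t_Q>0$,

$$\int_E|dh_i\wedge\Theta|\le Cr/t_Q.\tag{8}$$

For every cube we also have

$$\int_E|dh_i\wedge\Theta|\le C\log(1/\tau).\tag{9}$$

Indeed, $h_i=\log u_i-\log\mu-\log w_i$, and the last two terms have controlled differentials. On $E$ we have $c\tau\le u_i\le b$. Split $E$ into $O(\log(1/\tau))$ pieces of the form $\sigma/2<u_i\le\sigma$. On each piece, add the bounded rational function $u_i/\sigma$ to the list (6). Then $d\log u_i$ is controlled there, and (9) follows.

4) *Summation.* Suppose that $g_{\max}(x)=0$. By (B) and Gordan's alternative, there is a direction along which $g_{\max}$ increases at a rate at least $c$ throughout a neighbourhood of $x$. Fubini's theorem and compactness show that $\{|g_{\max}|\le t\}$ has volume at most $Ct$ in any fixed ball. Since $g_{\max}$ is locally Lipschitz, for $t\ge r$ at most $Ctr^{-n}$ cubes satisfy $t_Q\le t$.

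Apply (9) to the $O(r^{1-n})$ cubes with $t_Q\le r$. The other cubes fall into $O(\log(1/\tau))$ classes $2^{\nu}r<t_Q\le2^{\nu+1}r$. By (8), each class contributes at most $Cr^{1-n}$. The integrals of $|dx_l\wedge\Theta|$ also sum to at most $Cr^{1-n}$. Including the factor $\tau$ in (7), the total is at most

$$C\tau r^{1-n}\log(1/\tau)=C\tau^\theta\log(1/\tau).\qquad\square$$

**Proof of Theorem 3.1:** (i) The limit set $T$ of the bounded curve $x(s)$ is nonempty, compact and connected. It lies in $\mathrm{KKT}(\lambda^0)$. For the weights supplied by Lemma 3.1, each $f_j(T)$ is an interval of measure zero, hence a point.

(ii) Fix an integer $b$. For a regular value $v$ of $\pi$, let $V_\nu(v)$ be the sum over $j$ of the variations of $f_j$ along $\pi^{-1}(v)\cap E_{2^{-\nu}}$. By the coarea formula and Lemma 3.2,

$$\int V_\nu(v)\,dv=\sum_j\int_{E_{2^{-\nu}}}|df_j\wedge\Pi|\le C\nu2^{-\nu\theta}.$$

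Thus $\sum_{\nu\ge1}\nu^{-3}2^{\nu\theta}V_\nu$ is integrable. Consequently $V_\nu(v)=O(\nu^32^{-\nu\theta})$ for almost every $v$, simultaneously for all integers $b$.

For a sufficiently large $b$, the part of a bounded path with $\mu\le1/2$ lies in $\bigcup_\nu E_{2^{-\nu}}$. Summation over $\nu$ gives the bound on $\ell(\delta)$. The part with $\mu\ge1/2$ lies in a compact regular arc, so the total objective length is finite. Finally, $|f(x(s))-f^*|\le\ell(\bar\mu(s))$. □

**Remark 3.1** Without (B), estimate (9) can be used on every cube. The conclusions of (ii) then hold for $k>n+1$, with exponent $(k-n-1)/(k-1)$.

We turn to Theorem 3.2. From now on $n\ge3$, $g\equiv-1$ and $f=(\varphi,\dots,\varphi)$. Equation (2) reduces to $u=\mu u^0$, $\lambda=\lambda^0$ and, for $\mu<1$,

$$\nabla\varphi(x)+\varepsilon(x-x^0)=0.\tag{10}$$

Write $x=(y,z)\in R^{n-1}\times R$, regard $z$ as height, and put $e_n=(0,1)$.

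**Definition 3.1** A *chain* is a sequence of closed dyadic cubes $Q_i$, with sides $r_i$ and centres $c_i$, that has the following properties.

- The cubes have disjoint interiors and bounded union. In particular, $r_i\to0$.
- Consecutive cubes meet in a whole facet of the smaller one, and $1/4\le r_{i+1}/r_i\le4$.
- The set $X$ of limit points of $(c_i)$ meets no cube, and some cube contains a point lower than all points of $X$.

The next lemma steers the paths from an open set of starting points through any prescribed chain.

**Lemma 3.3** Let $(Q_i)$ be a chain and $\kappa>2$. Let $W\in C^2(R^n)$ satisfy

$$|D^lW|\le Cr_i^{\kappa-l}\quad\text{on }Q_i,\qquad l=1,2.\tag{11}$$

There are $\eta>0$, a nonempty open set $O$ and a function $\varphi$, equal to $|x|^2$ outside a ball, with the following properties.

(a) If $k<\kappa$ and $W\in C^k$, then $\varphi\in C^k$. For large $i$, $|\varphi-\eta W|\le Cr_i^\kappa$ on $Q_i$.

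(b) For $x^0\in O$ the path is bounded and regular. There are increasing times $s_i\to\infty$, defined for large $i$, such that $x(s_i)\in Q_i$ and

$$x(s)\in Q_i\cup Q_{i+1},\qquad\mu(s)\le Cr_i^{\kappa-1}\qquad(s_i\le s\le s_{i+1}).$$

(c) If $W=0$, there is also a $C^\infty$ function, equal to $|x|^2$ outside a ball, whose paths from $O$ are bounded and regular and have the same $x$-components.

**Proof:** Some cube has the lowest bottom facet. Discard its predecessors, call it $Q_0$, and translate so that $c_0=0$. The half-line $J=\{0\}\times(-\infty,0]$ has positive distance from $X$ and from the other cubes. Multiply $W$ by a smooth cutoff that equals $1$ near $X$ and vanishes on a uniform neighbourhood of $J$. This affects finitely many cubes, so (11) persists.

1) *A guiding curve.* Continue $J$ upward to a smooth embedded unit-speed curve $c(t)=(y(t),z(t))$ that passes through the cubes in order. We require the following.

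- The curve passes from $Q_i$ to $Q_{i+1}$ through the centre of their common face. There it is a straight transversal segment, whose direction differs from $-e_n$ and depends only on the oriented normal of that face. Between these crossings it lies in the interior of the current cube.
- It passes through $c_i$, has tangent $e_n$ near $c_i$, and has $z'<0$ somewhere between $c_i$ and its exit from $Q_i$.
- Its tangent never equals $-e_n$.

The last requirement is met by general position, since the unit tangent traces a curve in a sphere of dimension at least two.

Up to translation and dilation, there are finitely many configurations $(Q_{i-1},Q_i,Q_{i+1})$. Choose one arc for each. Then the *links* of the curve, from $c_i$ to $c_{i+1}$, have finitely many types. All choices below are made once for each type and then rescaled.

2) *A function near a link.* Near $c_i$ we prescribe

$$\Psi(c_i+r_i(Y,\zeta))=r_i^\kappa\big(1-\zeta+|Y|^2/2\big).\tag{12}$$

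We use the formula for $i=0$ along all of $J$.

On a link, we first choose smooth positive functions $V,h,M$ such that

$$V'=-hz',\qquad h'=M|y'|^2\ \text{ near }\{z'=0\}.\tag{13}$$

At an endpoint whose cube has side $r$, we require $V=r^\kappa$, and we require $h=r^{\kappa-1}$ and $M=r^{\kappa-2}$ nearby.

To construct these functions, take a small $\sigma>0$. Outside the two vertical end segments, put $M=\sigma$ and $h=\sigma(1+\int_0^t|y'|^2)$, where $t=0$ is the start of the link. Extend them positively over the end segments with the prescribed end values, keeping $\int h\le C\sigma$. The solution $V$ of $V'=-hz'$ then stays within $C\sigma$ of its prescribed initial value.

Now add to $h$ a nonnegative bump, supported away from the endpoints in either $\{z'>0\}$ or $\{z'<0\}$, so that $V$ takes its prescribed final value. This preserves (13). Up to an error $C\sigma$, the function $V$ stays between its two positive end values. It is therefore positive for small $\sigma$.

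Define

$$B=I-\frac{y'y'^T}{1+z'},\qquad\beta=\frac{M|y'|^2-h'}{z'},\qquad A=\begin{bmatrix}MB&-My'\\-My'^T&\beta\end{bmatrix},$$

where $\beta=0$ near $\{z'=0\}$. These functions are smooth. Since $|y'|^2+z'^2=1$, we have $By'=z'y'$, and hence $Ac'=-h'e_n$.

The first $n-1$ rows of $A$ have rank $n-1$. Indeed, $B$ is invertible when $z'\ne0$. When $z'=0$, its range is $y'^\perp$, and the last column supplies the missing direction.

For small $v\perp c'(t)$, set

$$\Psi(c(t)+v)=V(t)-h(t)\,e_n\cdot v+\tfrac12v^TA(t)v.$$

This agrees with (12) near the endpoints. By (13), $\nabla\Psi=-he_n$ on the link. Differentiating along the link gives $(D^2\Psi)c'=Ac'$. The two symmetric forms $D^2\Psi$ and $A$ also agree on $c'^\perp$, so they are equal. Thus, along the link,

$$\Psi>0,\qquad\Psi_z<0,\qquad\nabla_y\Psi=0,\qquad\ker D(\nabla_y\Psi)=\operatorname{span}(c').\tag{14}$$

3) *Extension.* Choose by type a smooth positive function $\rho(t)$ that equals $r_i$ near $c_i$ and $r_0$ on $J$. For a small fixed $\delta$, the normal discs of radius $2\delta\rho(t)$ form an embedded tube, whose part over the $i$th link lies in the interior of $Q_i\cup Q_{i+1}$. One $\delta$ suffices, because only consecutive parts can meet and there are finitely many types of consecutive pairs. We also take $\delta$ so small that the tube over $J$ misses $X$, the support of $W$ and all cubes other than $Q_0$.

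Multiply $\Psi$ by a smooth cutoff in $|v|/(\delta\rho)$ that is supported in this tube and equals $1$ on the *inner tube* $|v|\le\delta\rho$. Extend the result by zero and call it $\psi$. Then

$$|D^l\psi|\le C_lr_i^{\kappa-l}\quad\text{on }Q_i\quad\text{for all }l\geq 0.\tag{15}$$

A partition of unity along the curve writes $\psi$, apart from a smooth initial term, as a sum of smooth functions whose supports have bounded overlap and whose $C^k$ norms are $O(r_i^{\kappa-k})$. Hence $\psi\in C^k$ for every $k<\kappa$. Put $\varphi=\psi+\eta W$. This gives (a).

4) *The paths.* Let $O=\{(y^0,z^0):|y^0|<\delta r_0/2,\ -L-1<z^0<-L\}$ with $L$ large. In the inner tube over $J$, equation (10) has the solutions

$$y=\frac{\varepsilon y^0}{\varepsilon+r_0^{\kappa-2}},\qquad z=z^0+\frac{r_0^{\kappa-1}}{\varepsilon}.$$

They form a regular arc from $x^0$, at $\mu=1$, to the normal disc at $c_0$.

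Over the links, (10) is equivalent to

$$\nabla_y\varphi-\frac{y-y^0}{z-z^0}\,\varphi_z=0,\qquad\varepsilon=-\frac{\varphi_z}{z-z^0}.\tag{16}$$

On the $i$th link, divide the first equation by $r_i^{\kappa-1}$ and use the variable $(x-c_i)/r_i$. By (11) and (15), its left side differs from the rescaled $\nabla_y\Psi$ by $O(\eta+1/L)$ in $C^1$, uniformly in $i$.

By (14) and the finiteness of the types, we may choose $\delta$ so that the rescaled $\nabla_y\Psi$ is uniformly close to an invertible linear map on each inner normal disc. We may also require $\Psi>0$ and $cr_i^{\kappa-1}\le-\Psi_z\le Cr_i^{\kappa-1}$ there. Now take $\eta$ and $1/L$ small. By the inverse function theorem, the first equation of (16) has exactly one solution in each inner disc. This solution is interior and nondegenerate, and depends in a $C^1$ way on the disc. The second equation gives $0<\varepsilon\le Cr_i^{\kappa-1}$.

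These solutions continue the initial arc to a bounded regular half-line on which $\mu\to0$. This half-line is open and closed in the zero set with $\mu>0$, so it is $\Gamma_{\omega^0}$. This proves (b). A final smooth cutoff, outside a ball containing all these paths and cubes, makes $\varphi$ equal to $|x|^2$ far away.

5) *The smooth case.* Let $W=0$. Put $\chi(t)=\exp(-1/t)$ for $t>0$ and $\chi(t)=0$ otherwise. By (15), every derivative of $\chi\circ\psi$ on $Q_i$ decays faster than any power of $r_i$. The argument of part 3 gives $\chi\circ\psi\in C^\infty$.

Along the paths, $\psi>0$. Replacing $\psi$ by $\chi\circ\psi$ therefore only replaces $\varepsilon$ in (10) by $\chi'(\psi(x))\varepsilon$. This is a diffeomorphic change of the variables $(x,1/\varepsilon)$ near the path, and the new $\varepsilon$ still tends to zero. Modify the function far away as before. □

**Lemma 3.4** Let $n-1<d<n$. There are a function $S$ of finite $C^d$ norm and an arc $K\subset\{0\le z\le1\}$ from $0$ to $e_n$ such that:

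- $S=0$ for $z\le1/3$, and $S=1$ for $z\ge2/3$;
- $K$ lies on the $z$-axis where $z<1/3$ or $z>2/3$;
- $|D^lS(x)|\le C\operatorname{dist}(x,K)^{d-l}$ for $l=1,2$.

**Proof:** Take $\gamma$ from Lemma 2.4(1). After passing to a subarc and applying a similarity, we may suppose that it starts at height $1/3$, ends at height $2/3$, and otherwise lies strictly between these heights.

Define $S$ as required on the two half-spaces. Let $S(\gamma(t))$ be a Lipschitz function of $t$ that equals $0$ near the start and $1$ near the end. Then $|S(x)-S(x')|\le C|x-x'|^d$ on the union $F$ of these three sets. Extend $S$ by Lemma 2.4(2).

Complete $\gamma$ to an arc $K\subset F$ by two horizontal segments and two segments of the axis. Taylor's formula gives the derivative bounds. □

**Proof of Theorem 3.2:** (i) and (iii). Choose $d\in(n-1,n)$, with $d>k$ in case (i), and take $S,K$ from Lemma 3.4. We construct a chain of Whitney cubes of $R^n\setminus K$ with $\{0,e_n\}\subset X\subset K$.

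Let $q_j=0$ for even $j$ and $q_j=e_n$ for odd $j$. Write $K_\delta$ for the open $\delta$-neighbourhood of $K$, and $B(q,\delta)$ for an open ball. Put $\delta_0=2$, and choose a polygonal path $P_0$ in $K_{\delta_0}\setminus K$ that starts near $-e_n$ and ends in $B(q_1,\delta_0)$.

Inductively, choose $\delta_j<\delta_{j-1}/2$ so small that $K_{\delta_j}$ misses every Whitney cube met so far. By Lemma 2.4(4), there is a polygonal path $P_j$ in $K_{\delta_j}\setminus K$ from $B(q_j,\delta_j)$ to $B(q_{j+1},\delta_j)$. There is also a polygonal path $T_j$ in $B(q_j,\delta_{j-1})\setminus K$ joining the end of $P_{j-1}$ to the start of $P_j$. Take all these paths in general position with respect to the cubes.

The concatenation $P_0T_1P_1T_2\cdots$ defines a walk through facet-adjacent Whitney cubes, and visits each cube finitely often. Erasing loops gives a chain with $X\subset K$. No cube meets both the part before $T_j$ and the part after it. The chain must therefore contain a cube meeting $T_j$, for every $j$. Hence $0,e_n\in X$.

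Apply Lemma 3.3 with $\kappa=d$ and $W=S$. The points $x(s_i)$ accumulate at both $0$ and $e_n$. The values $\varphi(x(s_i))=\eta S(x(s_i))+o(1)$ therefore accumulate at both $0$ and $\eta$. This proves (i). Taking $W=0$ and using Lemma 3.3(c) proves (iii).

(ii) Choose $\kappa>k$ and $d\in(n-1,n)$ with $\kappa-d<\theta'(\kappa-1)$. Take $S,K$ from Lemma 3.4, and let $S_t$ be a mollification of $S$ with support radius $t\le1/8$. Then $\|S_t\|_{C^k}\le Ct^{d-k}$. On cubes of side $t$ that meet $K$, we have $|D^lS_t|\le Ct^{d-l}$ for $l=1,2$.

Put $L_j=2^{-j}$. Choose dyadic scales $t_j\le1/8$ decreasing to zero, and set $\rho_j=L_jt_j$ and $A_j=L_j^d\rho_j^{\kappa-d}$. By the choice of $\kappa$ and $d$, we can make $t_j$ decrease so quickly that

$$A_j/\rho_j^{\theta'(\kappa-1)}\to\infty.\tag{17}$$

Define

$$W(x)=\sum_{j\ge1}A_j\,S_{t_j}(x/L_j+2e_n).$$

The $j$th term has $C^k$ norm $O(\rho_j^{\kappa-k})$, so $W\in C^k$. On the slab $-2L_j\le z\le-L_j$, only this term is nonconstant.

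We describe the chain in this slab using the coordinate $x/L_j+2e_n$, with $t=t_j$. The dyadic cubes of side $t$ that lie in $\{0\le z\le1-t\}$ and meet $K$ are connected through facets, because $K\cap\{z\le1-t\}$ is connected. Select a simple sequence of them from $[0,t]^n$ to $[0,t]^{n-1}\times[1-2t,1-t]$. On the last cube, stack cubes of sides

$$t/2,\ t/4,\ \dots,\ t',\ t',\qquad t'=\rho_{j+1}/L_j,$$

each with an edge on the $z$-axis. Their total height is $t$, so they reach the first cube of the next slab. The function $W$ is constant on this stack.

Joining the slabs gives a chain with nonincreasing sides and $X=\{0\}$. On its cubes of side $\rho_j$ in the $j$th slab,

$$|D^lW|\le CA_jL_j^{-l}t_j^{d-l}=C\rho_j^{\kappa-l},\qquad l=1,2.$$

Thus Lemma 3.3 applies, and $\varphi(x(s))\to\varphi(0)$.

Consider the times $s_i$ belonging to the first and last cubes of the $j$th slab. At both times, $\bar\mu\le C\rho_j^{\kappa-1}$. Between them $W$ increases by $A_j$. Since $\rho_j^\kappa=t_j^dA_j$, the function $\varphi$ increases by $\eta A_j+o(A_j)$. For large $j$, at one of these two times we therefore have $|\varphi(x(s))-\varphi(0)|\ge\eta A_j/3$. Now (17) proves (ii). □

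**Remark 3.2** Exceptional weights must be allowed in Theorem 3.1, even for $C^\infty$ data. Take $\varphi$ from the proof of Theorem 3.2(iii), and put $f=(\varphi+z,\varphi-z)$ and $\lambda^0=(1/2,1/2)$. The paths are unchanged, and the weighted sum converges. However, $f_1-f_2$ accumulates at both $0$ and $2$.

## 4. Conclusion

For $C^k$ data with $k\ge\max\{n,3\}$ and almost every weight, a bounded regular path of the combined homotopy determines one objective vector, although it need not determine one decision. If moreover $k>n$ and (B) holds, almost every bounded path has finite objective length, with rate exponent $(k-n)/(k-1)$ up to logarithms. For $C^\infty$ data this gives every exponent below one. The smoothness threshold and the exponent are optimal for $n\ge3$. We have not determined the best logarithmic factor, or whether the objective length is finite almost everywhere at $k=n$ exactly. No assertion is made about unbounded paths.
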